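# Change-Point Thompson Sampling Is Order-Optimal for Switching Bandits: The Rate $\lambda^{2/3}$ under Global Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the switching bandit of Mellor and Shapiro, in which the means of $K$ Bernoulli arms are redrawn from a prior, either all together at rate $\lambda$ or one by one at rate $\gamma$. The best known bounds on the regret per time-slot in this model are of the order of the square root of the switching rate, up to logarithms. We show that the optimal Bayesian regret over $T$ slots is of order $\ln^2T+(\lambda^{2/3}+\gamma^{1/2})T$. Change-point Thompson sampling (CTS) with the exact posterior attains it up to a factor that does not depend on $T$, $\lambda$ or $\gamma$. The proof runs a change detector on the rewards that CTS collects, and shows that CTS inherits the performance of this detector without ever consulting it. The upper bound allows arbitrary change times and needs no minimum gap, jump size or segment length. Consequently, a single policy has regret $O(N^{2/3}T^{1/3})$ for any unknown number $N$ of segments separated by global changes, provided that the new means have bounded densities. Finally, we show that policies with polylogarithmic regret in the absence of changes cannot attain this rate.

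## 1 Introduction

In a multi-armed bandit, a player repeatedly selects one of $K$ arms and sees only the reward of the selected arm. When the mean rewards can change, the player must also decide how often to revisit the arms it has rejected. Mellor and Shapiro [2] proposed two Bayesian models for this situation. Under *global switching*, all the means are redrawn together at a constant rate. Under *per-arm switching*, each mean is redrawn on its own clock. They combined Thompson sampling (TS) [3] with the posterior of the last change time and evaluated the resulting algorithm, change-point TS (CTS), in experiments. We answer two questions about these models. What is the order of the optimal regret, and does CTS attain it?

**Related Work:** Passively adaptive policies, such as Exp3.S [4] and discounted or sliding-window UCB [5], have regret $\tilde O(\sqrt{NT})$ over $N$ stationary segments. Actively adaptive policies reach the same order without knowing $N$ [6]. The square root cannot be improved in the worst case. The Bayesian change-point policies of [2], [7] were assessed empirically, and the lack of a regret bound in [2] is noted in [9].

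Our starting point is the TS-CD algorithm of Ghatak [1]. There, all the arms change simultaneously. The player can therefore stay on the best arm and detect a change by comparing two windows of that arm's rewards. Mukherjee and Maillard [8] and Komiyama, Fouché and Honda [9] also use global changes to dispense with forced exploration. These three works impose separation or detectability conditions on the changes. Such conditions fail in the models of [2], where jumps and gaps can be arbitrarily small and a segment can last one slot. Moreover, the gap-free bounds of [8], [9] remain of square-root order.

Two lines of work on TS itself are closest to ours. Min and Russo [10] bound the regret of exact TS through the entropy rate of the optimal arm. This gives $\tilde O(\sqrt\lambda)$ per slot under global switching and $\tilde O(\sqrt\gamma)$ under per-arm switching, the best guarantees for CTS that we know of. We improve the exponent of the first, remove the logarithm from the second, and prove matching lower bounds. Guha and Munagala [11] and Sellke and Valiant [12] show that TS selects a suboptimal arm at most twice as often as any other policy. The theorem of [12] needs independent arms that evolve only when played, and both properties fail under global switching. Without changes, the order $\ln^2T$ of the Bayesian regret is due to Lai [13]; see [14] for finite-time bounds.

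Besides the window test of [1], our proofs borrow the following ideas. Russo and Van Roy [15] showed that TS can be analyzed through confidence bounds that it does not compute. Our accounts adapt the on-off observation control of Banerjee and Veeravalli [16], and our scale-dependent thresholds are in the spirit of Dümbgen and Spokoiny [17]. The lower bound refines the window argument of [5], and the passage from Bayesian to worst-case bounds uses minimax duality as in [18].

### 1.1 Contributions and Organization

- In Section 2 we turn the window test into a multiscale *monitor*, which observes a policy and flags the arms that ought to be sampled. In Section 3 we prove that the cost of this monitor bounds the regret of CTS. This gives regret $O(\ln^2T+S_G^{2/3}T^{1/3}+\sqrt{S_PT})$ when $S_G$ global and $S_P$ partial changes are expected (Theorem 1).
- We show that the number of global changes need not be known (Theorem 2).
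- In Section 4 we prove a matching lower bound for the models of [2], so that CTS is within a constant factor of the Bayes-optimal policy (Theorem 3). We also quantify how much exploration global changes require (Corollary 1).

The exponent $2/3$ has a simple explanation. Probing the rejected arms every $\tau$ slots costs $1/\tau$ per slot. A global change that moves the exploited arm by $x$ is noticed after about $\min(x^{-2},\tau)$ slots, which averages to $\sqrt\tau$ when $x$ has a density. The sum $1/\tau+\lambda\sqrt\tau$ is smallest at $\tau\approx\lambda^{-2/3}$. The main work is to show that CTS, which has no probing schedule, does as well, with no loss of logarithmic factors.

## 2 The Switching Bandit Setting

There are $K\ge2$ arms and $T\ge2$ slots. Fix $B\ge1$. A *scenario* $\xi$ consists of sets $J_1=[K]$ and $J_2,\dots,J_T\subseteq[K]$, together with a density $f_{t,a}\le B$ on $[0,1]$ for each $t$ and each $a\in J_t$. Given $\xi$, the mean $\mu_a(t)$ is drawn from $f_{t,a}$ if $a\in J_t$, independently of all other draws. Otherwise $\mu_a(t)=\mu_a(t-1)$.

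A slot $t\ge2$ is a *global change* if $J_t=[K]$, and a *partial change* if $\emptyset\ne J_t\ne[K]$. Their numbers are $N_G$ and $N_P$. The changes divide the horizon into $N=1+N_G+N_P$ *segments*. An *environment* is any probability distribution over scenarios, and the scenario drawn from it is hidden from the player.

**Regret:** In slot $t$ the player selects an arm $a_t$ and receives a Bernoulli reward $R(t)$ with mean $\mu_{a_t}(t)$. Let $\mathcal H_t$ denote the arms and rewards observed before slot $t$. The regret is
$$\mathcal R(T)=\sum_{t=1}^T r(t),\qquad r(t)=\max_a\mu_a(t)-\mu_{a_t}(t).$$

**CTS:** In slot $t$, CTS draws $\tilde\mu(t)$ from the conditional law of $\mu(t)$ given $\mathcal H_t$ and plays $\arg\max_a\tilde\mu_a(t)$. Ties have probability zero. In the two models of [2], this is Global-CTS and PA-CTS without the particle approximation that [2] uses to save memory.

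**The Test:** The test $\mathsf T(n,\delta)$ on an arm divides that arm's rewards, in the order received, into consecutive blocks of $n$. When block $j$ is completed, the test *fires* if $j\le2$ or if the means of blocks $j$ and $j-2$ differ by at least $\delta$. This is the comparison of a test window with an estimate window from [1], except that one block is skipped so that a change can fall between the two windows.

**The Monitor:** Fix $\tau=2^q$ with an integer $q\ge1$. The monitor has levels $i=1,\dots,q$, with parameters
$$\epsilon_i=4^{-i},\qquad W_i=2^i\tau,\qquad m_i=\lceil 8\epsilon_i^{-2}\ln(2\tau^4)\rceil .$$
Each level runs Algorithm 1 separately, and we omit $i$ when the level is fixed. The monitor exists only in the analysis and never affects the play.

> **Algorithm 1: One level of the monitor**
>
> 1. *Alarms.* On every arm, run $\mathsf T(n,\delta_n)$ for $n=1,2,4,\dots,W$, where $\delta_n=\sqrt{2\ln(W/n)/n}$. Each firing is one alarm. The test with $n=W$ always fires.
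> 2. *Estimates.* Divide the rewards of arm $a$ into blocks of $m$, with means $x_{a,1},x_{a,2},\dots$, and put $x_{a,0}=x_{a,-1}=1$. Let $j_a(t)$ be the number of these blocks completed before slot $t$, and let $U_a(t)=\max\{x_{a,j_a(t)},\,x_{a,j_a(t)-1}\}$.
> 3. *Accounts.* Account $j\ge1$ of arm $a$ is open while $j_a(t)\in\{j,j+1\}$. Its balance starts at $0$. At the end of each slot in which it is open:
>    - if $a_t\ne a$, add $1/\epsilon$ for each alarm raised in that slot;
>    - if $a_t=a$ and the balance is positive, add $R(t)-x_{a,j}-\epsilon/2$.
> 4. *Flags.* Arm $a$ is flagged in slot $t$ if one of its open accounts is positive at the start of the slot.

Thus an alarm on one arm requests samples of the others, and the request lapses once these samples agree with the old estimate. The flags and the $U_a(t)$ are determined by $\mathcal H_t$. A balance decreases only when it is positive, and then by at most $9/8$. Hence every balance exceeds $-1/\epsilon$.

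## 3 Mathematical Characterization of CTS

In this section $C$ denotes an absolute constant, and $C'$ a constant depending only on $K$ and $B$. Their values may change from line to line. At each level, three events describe slot $t$.

- $E_1$, the slot is *missed*: some arm $a\ne a_t$ is not flagged and has $\mu_a(t)>U_a(t)+\epsilon$.
- $E_2$, the slot is *charged*: the played arm is flagged, or $U_{a_t}(t)>\mu_{a_t}(t)+\epsilon$.
- $E_3$, the slot is *close*: the two largest entries of $\mu(t)$ differ by at most $16\epsilon$.

Writing the level as a superscript, we define the cost of the monitor as
$$g_\tau(t)=\tau^{-2}+\sum_{i=1}^q\epsilon_i\Big(\mathbf 1\{E_1^i(t)\}+\mathbf 1\{E_2^i(t)\cap E_3^i(t)\}\Big)\le1. \tag{1}$$
Lemmas 1–5 bound this cost under an arbitrary policy. Lemma 6 relates it to the regret of CTS.

Let $I$ be an interval of $\ell$ slots inside one segment, and let $\mu$ be the vector of means on $I$. Let $\mathcal F_I$ consist of $\xi$ and of all means, arms and rewards before $I$. We call $I$ *fresh* if all the arms are redrawn in its first slot. In that case, given $\mathcal F_I$, the entries of $\mu$ are independent with densities at most $B$.

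Given $\mathcal F_I$ and $\mu$, we may generate the rewards in $I$ by reading each arm $b$ from its own infinite *stack* of independent Bernoulli$(\mu_b)$ variables. The tests on arm $b$ extend to the whole stack. Their outcomes are functions of $\mathcal F_I$ and of that stack alone.

**Lemma 1.** *Consider $\mathsf T(n,\delta)$ on arm $b$, with $j_0$ blocks completed before $I$. Call the comparisons at blocks $j\ge j_0+4$ clean.*

*(a) At most three comparisons in $I$ are not clean. Given $\mathcal F_I$ and $\mu$, a clean comparison fires with probability at most $2e^{-n\delta^2}$.*

*(b) Block $j_0+2$ is completed within the first $2n$ entries of the stack. If $I$ is fresh, then given $\mathcal F_I$, the test fails to fire at this block with probability at most $2B(\delta+n^{-1/2})$.*

*Proof.* Blocks $j\ge j_0+2$ lie entirely in the stack. Hence (a) is Hoeffding's inequality for the difference of two independent block means.

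In (b), the test fires automatically if $j_0=0$. Otherwise the mean $x$ of block $j_0$ is determined by $\mathcal F_I$. If $|\mu_b-x|=\delta+u$ with $u>0$, Hoeffding's inequality bounds the probability of not firing by $e^{-2nu^2}$. Integrating over $\mu_b$ gives at most
$$B\Big(2\delta+2\int_0^\infty e^{-2nu^2}du\Big)\le 2B(\delta+n^{-1/2}).\qquad∎$$

Part (b) does not require the old window to be accurate, which is why we need no spacing between changes. By part (a) and $W\le\tau^2$,
$$\mathbb E[\text{number of alarms in }I\mid\mathcal F_I,\mu]\le K\sum_n\Big(3+\frac{\ell}{n}\cdot\frac{2n^2}{W^2}\Big)\le K\Big(3(2q+1)+\frac{4\ell}{W}\Big). \tag{2}$$
Next we bound the waiting time for alarms.

**Lemma 2.** *Let $D_b(k)$ be the number of stack entries that arm $b$ needs in order to raise $k\ge1$ alarms. Then $D_b(k)\le kW$. If $I$ is fresh, there is a function $n_b$ of $\mathcal F_I$ and the stack of $b$ such that*
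$$D_b(k)\le4^kn_b\ \text{ for all }k,\qquad \mathbb E[n_b\mid\mathcal F_I]\le CB\sqrt W .$$

*Proof.* The first claim follows from the test with $n=W$. Let $n_b$ be the largest scale $n$ at which the comparison of Lemma 1(b) fails to fire, and put $n_b=1/2$ if there is none. Then
$$\mathbb E[n_b\mid\mathcal F_I]\le\tfrac12+2B\sum_{n<W}\big(n\delta_n+\sqrt n\big)\le\tfrac12+2B\sqrt W\sum_{h\ge1}2^{-h/2}\big(\sqrt{2h\ln2}+1\big)\le CB\sqrt W .$$
If $2^kn_b\le W$, each of the $k$ scales $2n_b,\dots,2^kn_b$ fires within $2^{k+1}n_b$ entries. Otherwise $D_b(k)\le kW<k2^kn_b$. Both bounds are at most $4^kn_b$. ∎

In the next two lemmas we assume $\ell\le\tau^2$. For a fixed arm $a$, let $j_0$ now denote the number of its $m$-blocks completed before $I$, and write $x_j=x_{a,j}$. Let $\mathcal G_a$ be the event that $|x_j-\mu_a|\le\epsilon/4$ for every block $j\ge j_0+2$ completed in $I$. These blocks lie among the first $\ell$ entries of the stack, so
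$$\ell\;\mathbb P(\mathcal G_a^c\mid\mathcal F_I,\mu)\le 2\ell^2e^{-m\epsilon^2/8}\le1. \tag{3}$$

**Lemma 3.** *If $\ell\le\tau^2$, then given $\mathcal F_I$ and $\mu$, the expected number of charged slots in $I$ is at most $CK^2\epsilon^{-2}(q+\ell/W)$.*

*Proof.* We count the charged plays of one arm $a$. After its first $3m$ plays in $I$, both of its open accounts have index at least $j_0+2$. On $\mathcal G_a$ we then have $U_a(t)\le\mu_a+\epsilon/4$, so a play is charged only if one of these accounts is positive.

Call account $j\ge j_0+2$ *sound* if it opens in $I$ and $x_j\ge\mu_a-\epsilon/4$. Given $\mu$, this is decided when the account opens. For a sound account, let $V_j$ be the number of plays of $a$ in $I$ while it is open and positive, and let $A_j$ be the number of alarms credited to it in $I$. Put $V_j=A_j=0$ for the other accounts.

The last balance of a sound account in $I$ is at least $-A_j/\epsilon$. Indeed, it is zero if $A_j=0$, and it always exceeds $-1/\epsilon$. Hence its $V_j$ reward increments sum to at least $-2A_j/\epsilon$. Whether a slot contributes such an increment is decided before its reward is drawn, and each increment has conditional mean $\mu_a-x_j-\epsilon/2\le-\epsilon/4$. Taking expectations gives $\mathbb EV_j\le8\epsilon^{-2}\,\mathbb EA_j$.

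Each alarm is credited to at most two accounts of $a$. By (2) and (3), the expected number of charged plays of $a$ is at most
$$3m+1+16\epsilon^{-2}K\big(3(2q+1)+4\ell/W\big).$$
Since $m\le C\epsilon^{-2}q$, summing over $a$ proves the lemma. ∎

An alarm therefore costs only $O(\epsilon^{-2})$ plays, with no logarithmic factor. We now show that a few alarms nevertheless keep an underestimated arm flagged until its estimate is repaired.

**Lemma 4.** *If $\ell\le\tau^2$, then given $\mathcal F_I$, the expected number of missed slots in $I$ is at most $CK^2W$. It is at most $CK^2B\sqrt W$ if $I$ is fresh, and at most $K$ if $I$ begins at slot $1$.*

*Proof.* We count the slots missed on account of one arm $a$. A miss with $j_a(t)\ge j_0+2$ implies $\mathcal G_a^c$, so by (3) these slots contribute at most $1$ in expectation.

If $j_a(t)\in\{j_0,j_0+1\}$, then $U_a(t)\ge x_{j_0}$, and a miss requires
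$$x_{j_0}<\mu_a-\epsilon. \tag{4}$$
This is impossible when $j_0=0$, which proves the last claim. From now on, fix $\mathcal F_I$ and a $\mu$ satisfying (4). Account $j_0$ is open at the start of $I$ and throughout the slots that remain to be counted.

Give arm $a$ a second independent stack, read exactly when $a$ is played while account $j_0$ is open and positive. The choice of stack precedes the reward, so the law of the process is unchanged. Let $Y_1,Y_2,\dots$ be the entries of this stack, and put
$$\Sigma_n=\sum_{p=1}^n(Y_p-x_{j_0}-\epsilon/2),\qquad M=-\inf_{n\ge0}\Sigma_n,\qquad k=2+\lfloor\epsilon M\rfloor .$$
The increments have mean at least $\epsilon/2$ and lie in an interval of length one. By Hoeffding's lemma, $e^{-4\epsilon\Sigma_n}$ is a supermartingale, so the maximal inequality gives $\mathbb P(\epsilon M\ge h)\le e^{-4h}$. Consequently
$$\mathbb E[k\mid\mathcal F_I,\mu]\le3,\qquad \mathbb E[4^k\mid\mathcal F_I,\mu]\le16\sum_{h\ge0}(4e^{-4})^h\le18. \tag{5}$$

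Suppose that the other arms have raised $A$ alarms in $I$ before slot $t$. Then the balance of account $j_0$ exceeds $(A-1)/\epsilon-M$. If $a$ is not flagged, it follows that $A<1+\epsilon M<k$. In particular, the arm $b\ne a$ played in a missed slot has raised fewer than $k$ alarms in $I$. The number of slots to be counted is therefore at most $\sum_{b\ne a}D_b(k)$.

By Lemma 2 and (5), this sum has expectation at most $3KW$. Moreover, given $\mathcal F_I$ and $\mu$, the variable $k$ is independent of the stacks of the arms $b\ne a$. If $I$ is fresh, the expectation is thus also at most $18\sum_{b\ne a}\mathbb E[n_b\mid\mathcal F_I,\mu]$. Averaging over $\mu$, applying Lemma 2 and summing over $a$ completes the proof. ∎

**Lemma 5.** *For every policy and every segment $I$,*
$$\mathbb E\Big[\sum_{t\in I}g_\tau(t)\,\Big|\,\xi\Big]\le CK^3B\Big(\frac{|I|}{\tau}+d_I\Big),$$
*where $d_I=q^2$ for the first segment, $d_I=\sqrt\tau$ after a global change, and $d_I=\tau$ after a partial change. If $I$ is fresh, the bound also holds given $\mathcal F_I$.*

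*Proof.* Given $\xi$, the entries of $\mu$ are independent with densities at most $B$. For fresh $I$ the same holds given $\mathcal F_I$. Under either conditioning, the slots of $I$ are close at level $i$ with probability at most
$$\sum_a\mathbb P\big(0\le\mu_a-\max_{b\ne a}\mu_b\le16\epsilon_i\big)\le16KB\epsilon_i .$$
Put $\ell=|I|$. Cut $I$ into a first piece and at most $\ell/\tau^2$ further pieces, each of length at most $\tau^2$. Lemma 3 holds for every value of $\mu$, so the charged terms of (1) contribute at most
$$\sum_{i=1}^q\epsilon_i\cdot16KB\epsilon_i\cdot CK^2\epsilon_i^{-2}\Big[q\Big(1+\frac\ell{\tau^2}\Big)+\frac\ell{W_i}\Big]\le CK^3B\Big(q^2+\frac\ell\tau\Big).$$
For the missed terms we use Lemma 4, together with
$$\sum_i\epsilon_i\le1,\qquad\sum_i\epsilon_i\sqrt{W_i}\le\sqrt\tau,\qquad\sum_i\epsilon_iW_i\le\tau .$$
The first piece contributes at most $CK^2Bd_I$, and the other pieces at most $CK^2\tau\cdot\ell/\tau^2$ in total. Finally, the term $\tau^{-2}$ contributes $\ell/\tau^2$, and $q^2\le C\sqrt\tau$. ∎

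So far, a policy could ignore the flags at no cost. CTS cannot do so, because it plays a flagged arm exactly as often, in expectation, as a flagged arm is optimal.

**Lemma 6.** *Under CTS, $\mathbb E[r(t)\mid\mathcal H_t]\le32\,\mathbb E[g_\tau(t)\mid\mathcal H_t]$ for every $t$ and $\tau$.*

*Proof.* We condition on $\mathcal H_t$ and omit $t$. The vectors $\mu$ and $\tilde\mu$ are then independent and identically distributed. Let $a^*$ and $a$ be their maximizers, so that $a$ is played, and put
$$\Gamma=(\mu_{a^*}-\mu_a)+(\tilde\mu_a-\tilde\mu_{a^*})\in[0,2].$$
Exchanging $\mu$ and $\tilde\mu$ preserves their joint law, exchanges $a^*$ and $a$, and leaves $\Gamma$ unchanged. In particular, $\mathbb E\Gamma=2\mathbb Er$. With $\mathcal Q_i=\{4\epsilon_i<\Gamma\le16\epsilon_i\}$, we obtain
$$\mathbb Er\le2\tau^{-2}+8\sum_{i=1}^q\epsilon_i\,\mathbb P(\mathcal Q_i). \tag{6}$$

Fix a level. On $\mathcal Q$ we have $a\ne a^*$, and the slot is close. Write
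$$\Gamma=(\mu_{a^*}-U_{a^*})+(U_a-\mu_a)+(\tilde\mu_a-U_a)+(U_{a^*}-\tilde\mu_{a^*}).$$
On $\mathcal Q$ one of the four terms exceeds $\epsilon$. The exchange maps the last two terms to the first two, so
$$\mathbb P(\mathcal Q)\le2\,\mathbb P(\mathcal Q,\ \mu_{a^*}>U_{a^*}+\epsilon)+2\,\mathbb P(\mathcal Q,\ U_a>\mu_a+\epsilon).$$
The second probability on the right is at most $\mathbb P(E_2\cap E_3)$. The first is at most $\mathbb P(E_1)+\mathbb P(\mathcal Q,\ a^*\text{ is flagged})$. Using the exchange once more,
$$\mathbb P(\mathcal Q,\ a^*\text{ is flagged})=\mathbb P(\mathcal Q,\ a\text{ is flagged})\le\mathbb P(E_2\cap E_3).$$
Hence $\mathbb P(\mathcal Q)\le2\,\mathbb P(E_1)+4\,\mathbb P(E_2\cap E_3)$. Substituting in (6) proves the lemma. ∎

Since CTS does not depend on $\tau$, we are free to choose the best monitor.

**Theorem 1.** *In any environment with $\mathbb EN_G\le S_G$ and $\mathbb EN_P\le S_P$, CTS satisfies*
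$$\mathbb E\,\mathcal R(T)\le CK^3B\Big(\ln^2T+S_G^{2/3}T^{1/3}+\sqrt{S_PT}\Big).$$

*Proof.* Lemmas 5 and 6 give
$$\mathbb E\,\mathcal R(T)\le CK^3B\big(T/\tau+q^2+S_G\sqrt\tau+S_P\tau\big).$$
Let $\tau_0=\min\{T,(T/S_G)^{2/3},(T/S_P)^{1/2}\}$, with $T/0=\infty$. If $\tau_0\ge2$, take for $\tau$ the largest power of two not exceeding $\tau_0$. Otherwise use $\mathcal R(T)\le T\le2T/\tau_0$. ∎

Theorem 1 can be wasteful when the number of changes is very uncertain. For global changes we remove this loss by letting the observed firings select $\tau$.

**Theorem 2.** *In any environment without partial changes, CTS satisfies $\mathbb E\,\mathcal R(T)\le C'\,\mathbb E[N^{2/3}]\,T^{1/3}$. Moreover, there is one policy, depending only on $K$, $B$ and $T$, with*
$$\mathbb E[\mathcal R(T)\mid\xi]\le C'N^{2/3}T^{1/3}$$
*for every scenario $\xi$ without partial changes.*

*Proof.* For $\tau=2,4,\dots$ put
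$$s_\tau=T\tau^{-3/2},\qquad \delta=\frac1{8KB},\qquad n_\tau=\lceil\delta^{-2}\ln(2K\tau^{22})\rceil,\qquad \ell_\tau=2Kn_\tau .$$
For each $\tau$ with $s_\tau\ge1$, a counter records the firings of $\mathsf T(n_\tau,\delta)$ on all arms. It is *full* once it reaches $s_\tau$. Let $\hat\tau(t)$ be the largest such $\tau$ for which no counter $\tau'\le\tau$ is full before slot $t$, and let $\hat\tau(t)=2$ if there is none. Since $\hat\tau(t)$ is determined by $\mathcal H_t$, Lemma 6 reduces the first claim to
$$\mathbb E\Big[\sum_tg_{\hat\tau(t)}(t)\,\Big|\,\xi\Big]\le C'N^{2/3}T^{1/3}. \tag{7}$$
This is immediate if $T\le17KN$. Otherwise, let $\tau^*$ be the largest $\tau$ with $s_\tau\ge6KN$. It exists, and $s_{\tau^*}\le17KN$.

*Counters up to $\tau^*$ rarely fill.* Fix $\tau\le\tau^*$ and write $s=s_\tau$. Apply Lemma 1(a) to each segment. At most $3KN\le s/2$ comparisons are not clean. Split the clean ones into two classes by the parity of $\lfloor j/2\rfloor$. Comparisons in one class use disjoint blocks. In a segment $I$, given $\mathcal F_I$ and $\mu$, the firings in a class are thus dominated by $K|I|$ independent trials, each of probability $\tau^{-22}/K$.

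Let $X$ be the total number of firings in one class. Conditioning segment by segment gives $\mathbb E\,\tau^{20X}\le\exp(T\tau^{-2})\le e^s$. Therefore
$$\mathbb P(X\ge s/4)\le e^s\tau^{-5s}\le\tau^{-3s}=(s/T)^{2s}\le T^{-2}.$$
The last step holds because $1\le s\le T/e$ and $s\ln(T/s)$ increases on this range. There are at most $T$ counters, so with probability at least $1-2/T$ we have $\hat\tau(t)\ge\tau^*$ for all $t$. The complementary event adds at most $2$ to the left side of (7).

*Long segments fill the counters.* Call a segment *$\tau$-active* if it has at least $\ell_\tau$ slots and counter $\tau$ is not full at its start. In such a segment some arm is played at least $2n_\tau$ times. By Lemma 1(b) and a union bound over the arms, the counter increases with conditional probability at least $1-4KB\delta=1/2$. It can increase in at most $\lceil s_\tau\rceil$ active segments. Hence the expected number of $\tau$-active segments is at most $4s_\tau$.

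*Summation.* Suppose that $t\in I$ and $\tau=\hat\tau(t)\ge\tau^*$. If $|I|\ge\ell_\tau$, then $I$ is $\tau$-active. If $\ell_{\tau^*}\le|I|<\ell_\tau$, then $\ell_{\tau'}\le|I|<\ell_{2\tau'}$ for some $\tau'\in[\tau^*,\tau)$, and $I$ is $\tau'$-active. The remaining segments have at most $N\ell_{\tau^*}$ slots in all. Since $g\le1$, on the event that $\hat\tau(t)\ge\tau^*$ for all $t$ we have
$$\sum_tg_{\hat\tau(t)}(t)\le N\ell_{\tau^*}+\sum_{\tau\ge\tau^*}\ \sum_{I\ \tau\text{-active}}\Big(\ell_{2\tau}+\sum_{t\in I}g_\tau(t)\Big).$$
Whether $I$ is active is determined by $\mathcal F_I$, so the conditional form of Lemma 5 applies. We also have $\ell_{2\tau}\le C'\sqrt\tau$, $s_\tau\sqrt\tau=T/\tau$ and $N\le s_{\tau^*}$. The right side therefore has expectation at most
$$C'\sum_{\tau\ge\tau^*}\frac T\tau\le\frac{2C'T}{\tau^*}=2C's_{\tau^*}^{2/3}T^{1/3},$$
which proves (7).

For the second claim, note that there are finitely many deterministic policies $\pi$, and that every policy is a mixture of them. To each scenario without partial changes, associate the vector with entries $\mathbb E_\pi[\mathcal R(T)\mid\xi]-C'N^{2/3}T^{1/3}$. By the first claim, no finite convex combination of these vectors has all its entries positive. Separating their convex hull from the open positive orthant gives a probability vector whose inner product with each of them is nonpositive. This vector is the required randomized policy. ∎

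The policy in the second claim is obtained by duality, and we do not claim that it is efficiently computable.

## 4 Case-Study: Switching at a Constant Rate

We now return to the models of [2] and show that the bounds above cannot be improved. In this section $c$ and $c_1$ denote positive constants depending only on $K$ and $B$, and $c$ may change from line to line.

**System Model:** Fix a density $f$ on $[0,1]$ with $1/B\le f\le B$, and rates $\lambda,\gamma\in[0,1]$. Every mean is drawn from $f$. Independently in each slot $t\ge2$, all the arms are redrawn with probability $\lambda$. Failing that, each arm is redrawn independently with probability $\gamma$. For uniform $f$, the case $\gamma=0$ is global switching and the case $\lambda=0$ is per-arm switching.

**Characterization of the Optimal Regret:** In a slot in which all the arms are redrawn, the played arm is independent of the new means. The expected regret of any policy in that slot is therefore
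$$\mathbb E\max_a\mu_a-\mathbb E\mu_1\ge c. \tag{8}$$
This applies in particular to the first slot.

Next, fix a policy, a window $\{t_0+1,\dots,t_0+2n\}$ with $t_0,n\ge1$, and $u\in\{1,\dots,n\}$. Keeping the law of the process up to $t_0$ fixed, we compare the expected regret in the window under three continuations:

- $r_0$: there is no change in the window.
- $r_G(u)$: the only change is a global one at $t_0+u$.
- $r_P(u)$: the only change is a redraw of arm $2$ at $t_0+u$.

**Lemma 7.** *For every policy, $r_0+r_G(u)/\sqrt n\ge c_1$ and $r_0+r_P(u)/n\ge c_1$.*

*Proof.* With probability at least $c$, we have $\mu_1(t_0)\in[0.45,0.55]$ and $\mu_a(t_0)\le0.3$ for all $a\ne1$. Condition on a past of this kind. Let $\mathcal A$ be the event that only arm $1$ is played in the window, and let $p$ be its probability when there is no change. The regret without a change is then at least $0.15(1-p)$.

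If arm $2$ alone is redrawn, its new mean is at least $0.7$ with probability at least $c$. Whatever this mean is, $\mathcal A$ still has probability $p$. The regret is therefore at least $cnp$.

After a global change, with probability at least $c/\sqrt n$ the new means satisfy
$$\mu_2'\ge0.7,\qquad|\mu_1'-\mu_1(t_0)|\le0.05/\sqrt n .$$
The event $\mathcal A$ is a function of the policy's randomness and of the $2n$ rewards that arm $1$ would give in the window. Recall that
$$\mathrm{KL}\big(\mathrm{Ber}(x),\mathrm{Ber}(y)\big)\le\frac{(x-y)^2}{y(1-y)}. \tag{9}$$
The divergence between the laws of these rewards without and with the change is thus at most $0.005/0.24$. By Pinsker's inequality, their total variation distance is below $1/4$. The regret is therefore at least $c\sqrt n\,(p-1/4)^+$.

Since $(1-p)+(p-1/4)^+\ge3/4$, both claims follow by averaging over the past. ∎

**Theorem 3.** *For all $T\ge2$ and $\lambda,\gamma\in[0,1]$, let $\Phi=\ln^2T+(\lambda^{2/3}+\gamma^{1/2})T$. Then*
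$$c\,\Phi\le\inf_\pi\mathbb E_\pi\mathcal R(T)\le\mathbb E_{\mathrm{CTS}}\,\mathcal R(T)\le C'\,\Phi .$$

*Proof.* The upper bound is Theorem 1 with $S_G=(\lambda+\gamma^K)T$ and $S_P=K\gamma T$, since $\gamma^{2K/3}\le\gamma^{1/2}$. For the lower bound, put $\rho=\max\{\lambda^{2/3},\gamma^{1/2}\}$. A slot is a change with probability at most $(K+1)\rho$. We prove separately that the regret is at least $c\rho T$ and at least $c\ln^2T$.

*The linear term.* If $\rho\ge1/(2K+2)$, then each slot redraws all the arms with probability at least $c$, and (8) suffices. If $0<\rho<1/(2K+2)$, let $n=\lceil1/\rho\rceil\le2/\rho$. A window of $2n$ slots contains no change with probability
$$p_0\ge(1-(K+1)\rho)^{2n}\ge4^{-4(K+1)}.$$
For each $u$, the other two continuations have probabilities at least $\lambda p_0$ and $\gamma p_0$. The changes in the window are independent of the past, so the expected regret in the window is at least
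$$\frac{p_0}{n}\sum_{u=1}^n\big(r_0+\lambda n\,r_G(u)+\gamma n\,r_P(u)\big).$$
Either $\lambda n\ge n^{-1/2}$ or $\gamma n\ge n^{-1}$, so by Lemma 7 this is at least $p_0c_1$. The first slot and $\lfloor(T-1)/(2n)\rfloor$ disjoint windows give regret at least $cT/(2n)\ge c\rho T/4$.

*The logarithmic term.* We give a finite-time form of the stationary lower bound of [13]. Put $T_0=\lfloor\sqrt T\rfloor$. By (8) we may assume $T_0\ge10^8$. If $(K+1)\rho T_0\ge1/2$, then $\rho T\ge c\ln^2T$ and we are done. Otherwise, with probability at least $1/2$ there is no change in the first $T_0$ slots. It then suffices to bound the stationary regret over $T_0$ slots.

Let $\mu_1\in[0.45,0.55]$, let $\mu_a\le0.3$ for $a\ge3$, and let $\Delta\in[T_0^{-1/4},0.1]$. Denote by $R_\pm$ the expected regret when $\mu_2=\mu_1\pm\Delta$. In the first of the two instances $\mu_1-\Delta$ and $\mu_1+\Delta$, arm $2$ is played at most $R_-/\Delta$ times in expectation. By the chain rule and (9), the laws of the two histories satisfy $\mathrm{KL}(P_-,P_+)\le18\Delta R_-$.

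The Bretagnolle–Huber inequality [19, Theorem 14.2] states that $P(\mathcal A)+Q(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for every event $\mathcal A$. Applied to the event that arm $1$ is played at most $T_0/2$ times, it gives
$$R_-+R_+\ge\tfrac14T_0\Delta\,e^{-18\Delta R_-}.$$
For $y=\Delta(R_-+R_+)$ this yields $e^{19y}\ge ye^{18y}\ge\sqrt{T_0}/4$. Hence $R_-+R_+\ge c\ln(T_0)/\Delta$. Integrating over $\Delta$ and the other means, and using $f\ge1/B$, gives Bayesian regret at least $c\ln^2T_0$, which is of order $\ln^2T$. ∎

**Consequences:** In the long run, the optimal regret per slot is $\Theta(\lambda^{2/3})$ under global switching and $\Theta(\gamma^{1/2})$ under per-arm switching. The benefit of simultaneous changes persists as long as $\gamma=O(\lambda^{4/3})$.

The variant of Global-CTS that infers the rate [2] is covered in the Bayesian sense. Suppose that $\gamma=0$ and that $\lambda$ is drawn from an arbitrary hyperprior. By Theorem 2 and Jensen's inequality given $\lambda$, the regret of CTS is at most $C'(T^{1/3}+\mathbb E[\lambda^{2/3}]\,T)$. By Theorem 3, even a player who is told $\lambda$ incurs $c\,\mathbb E[\lambda^{2/3}]\,T$.

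Finally, the improved rate cannot be reached by relying on the exploited arm alone.

**Corollary 1.** *Let a policy have expected regret $R_0$ when the means are drawn from $f$ and never change. Then there is a slot such that, when the only change is a global redraw from $f$ in that slot, its expected regret is at least $c\sqrt{T/R_0}$.*

*Proof.* By (8), $R_0\ge c$. Put $L=\lceil2R_0/c_1\rceil\le C'R_0$ and $n=\lfloor(T-1)/(2L)\rfloor$. If $n=0$, then $T/R_0\le C'$ and (8) suffices. Otherwise, one of $L$ disjoint windows of length $2n$ has $r_0\le c_1/2$. For this window, Lemma 7 gives $r_G(1)\ge c_1\sqrt n/2$. ∎

A policy with polylogarithmic stationary regret, which is the purpose of removing forced exploration, therefore loses $\tilde\Omega(\sqrt T)$ to a single random global change. The policy of Theorem 2 loses $O(T^{1/3})$ with or without the change.

## 5 Conclusion

We determined the order of the optimal Bayesian regret under global and per-arm switching, uniformly in the horizon and the switching rates, and showed that CTS attains it. Simultaneous changes make the exploited arm a detector for all the others, and this lowers the regret per slot from $\lambda^{1/2}$ to $\lambda^{2/3}$. Probability matching passes this gain to CTS without any explicit test. Our guarantees for CTS assume the exact posterior under the correct prior, and we have not optimized the dependence on $K$. The sharp constants and the effect of particle approximations remain open.
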